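\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Optimal Finite-Difference Methods for Nonsmooth Constrained Quasiconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how many function values are needed to solve a Lipschitz quasiconvex program in $\R^n$ to accuracy $\varepsilon$. We assume no differentiability, no lower bound on gradients and no constraint qualification. We exclude only plateaus, which make the problem exponentially hard. A switching method that uses just the sign of a two-point difference needs $O(n/\varepsilon^2)$ iterations, and $O(n/\varepsilon)$ for strongly quasiconvex data. In high dimension, no randomized algorithm improves the first bound by more than a constant factor, even with exact function values. A second method needs $O(n^2\log(1+1/(n\varepsilon^2)))$ values for all $n$ and $\varepsilon$, which is optimal up to a factor $\log^2n$. Finally, we prove that in parallel computation quasiconvex minimization requires polynomially more rounds than convex minimization.
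\end{abstract}

\section{Introduction}

Nesterov \cite{N84} showed that a Lipschitz quasiconvex function can be minimized to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ normal vectors to its sublevel sets; see also \cite{Kiw}. When only function values are available, the theory is well developed for convex functions. Two-point finite differences need $O(n/\varepsilon^2)$ values \cite{NS,DJWW,Sh}. Cutting-plane methods need about $n^2$ values \cite{Pro,LSV}, and Protasov's bound is $O(n^2\log n\log(1/\varepsilon))$. Lower bounds for exact values that match up to logarithms were found recently \cite{Ker,ZZQL,Dorn}.

The finite-difference analysis does not carry over to quasiconvex functions. Smoothing destroys quasiconvexity, and differences may be arbitrarily small far from the solution. Khachatryan and Lara \cite{KL} therefore assume that all gradients are Lipschitz and bounded away from zero. For a quasiconvex objective and strongly quasiconvex constraints, they obtain the rate $O(k^{-1/4})$, and $O(k^{-1/2})$ under Slater's condition. The random-walk method of Bertsimas and Vempala \cite{BV} needs no smoothness, but it uses about $n^5$ queries.

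Methods that only compare values do not depend on the size of the differences. They have been analyzed for smooth convex \cite{SKM,RM} and smooth quasiconvex \cite{ZL,Gas} functions. The closest result is due to Scheinberg and Xiong \cite{SX}. They obtain $\widetilde O(n/\varepsilon^2)$ comparisons for convex preferences whose level sets have tangent balls on both sides, with radii that satisfy a growth condition. This excludes kinks, such as those of a maximum of constraints.

\paragraph{Our contributions.}
We show that none of these regularity assumptions is needed. Let $L$ be the Lipschitz constant and $R$ the diameter of the domain.
\begin{itemize}
\item[$(i)$] A two-point sign method solves quasiconvex programs without plateaus in $O(nL^2R^2/\varepsilon^2)$ iterations, and strongly quasiconvex programs in $O(nL^2/(\mu\varepsilon))$ iterations. For the problem and the error measure of \cite{KL}, it has the rate $O(\sqrt{n/k})$ without Slater's condition (Theorem \ref{t:two}).
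\item[$(ii)$] At a random point, $O(n)$ values of a quasiconvex function determine a normal vector to polynomial precision. Consequently $O(n^2\log(1+L^2R^2/(n\varepsilon^2)))$ values always suffice (Theorem \ref{t:cut}).
\item[$(iii)$] The first bound in $(i)$ is optimal up to a constant in high dimension (Theorem \ref{t:low}). The bound in $(ii)$ is optimal up to $\log^2n$ at every small accuracy (Theorem \ref{t:all}). The parallel speed-up that smoothing gives for convex functions is impossible for quasiconvex ones (Theorem \ref{t:par}).
\end{itemize}
The upper bounds rest on one observation. At a random point, with high probability, exactly one of two opposite short steps improves a quasiconvex function, whatever its kinks are (Lemma \ref{l:anti}).

Section \ref{s:pre} contains the assumptions and two geometric lemmas. The two-point method is analyzed in Section \ref{s:two}, the cutting-plane method in Section \ref{s:cut}, and the lower bounds are proved in Section \ref{s:low}.

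\section{Preliminaries and Basic Definitions}\label{s:pre}

We write $B_r(x)$ for the closed Euclidean ball and $\Pi_M$ for the projection onto $M$. The letters $c$ and $C$ denote positive absolute constants. The volume $\omega_n$ of $B_1(0)$ satisfies $\sqrt{n/(2\pi)}\le\omega_{n-1}/\omega_n\le\sqrt n$.

A function $\varphi$ on a convex set is strongly quasiconvex with modulus $\mu>0$ if
\[
\varphi((1-t)x+ty)\le\max\{\varphi(x),\varphi(y)\}-\frac\mu2t(1-t)\|x-y\|^2
\]
for all $x,y$ and $t\in[0,1]$. It is quasiconvex if this holds with $\mu=0$.

Let $M\subset\R^n$ be a known compact convex set of diameter $R>0$, and let $\Omega=M+B_{\bar r}(0)$ with $0<\bar r\le R$. We consider the feasible problem
\begin{equation}\label{P}
\min f_0(x),\qquad x\in Q:=\{x\in M:\ f_i(x)\le0,\ i=1,\dots,m\},
\end{equation}
with a solution $x^*$ and optimal value $f^*$. Put $h=\max_{i\ge1}f_i$, and $h=0$ if $m=0$. We assume the following.
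\begin{itemize}
\item[(A1)] The functions $f_0,\dots,f_m$ are quasiconvex and $L$-Lipschitz on $\Omega$.
\item[(A2)] The subsets $\{f_0=t\}$, $t>f^*$, and $\{f_i=t\}$, $t>0$, $i\ge1$, of $\Omega$ have empty interior.
\end{itemize}
An oracle call at $x$ returns $f_0(x)$ and $h(x)$. A point $x\in M$ is an $\varepsilon$-solution if $f_0(x)\le f^*+\varepsilon$ and $h(x)\le\varepsilon$. All tolerances are assumed to be at most $L\bar r$.

\begin{remark}
Assumption (A2) holds for convex, pseudoconvex, semistrictly quasiconvex and strongly quasiconvex functions. For small $\bar r$, it also holds under the hypotheses of \cite[Theorem 5]{KL}. It cannot be dropped. On $M=B_1(0)$, take the functions $\min\{\|x-a\|,2\varepsilon\}$ with $a$ in a maximal $4\varepsilon$-separated set. Any algorithm needs at least $c(4\varepsilon)^{-n}$ calls for this family.
\end{remark}

A unit vector $\nu$ is a \emph{normal} of $\varphi$ at $y$ if $\ip{\nu}{z-y}\le0$ for every $z\in\Omega$ with $\varphi(z)\le\varphi(y)$. Normals take the place of subgradients in our analysis.

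\begin{lemma}\label{l:normal}
Let $\varphi$ be quasiconvex on $\Omega$ and $y\in\operatorname{int}\Omega$. If $\{\varphi=\varphi(y)\}$ has empty interior, then it has measure zero, and $\varphi$ has a normal at $y$.
\end{lemma}

\begin{proof}
The sets $S=\{\varphi\le\varphi(y)\}$ and $S'=\{\varphi<\varphi(y)\}$ are convex, and $\operatorname{int}S\subset\operatorname{cl}S'$ by hypothesis. Hence $\operatorname{int}S\subset S'$. The level set therefore lies in the null set $\partial S$, and a supporting hyperplane at $y$ gives the normal.
\end{proof}

In what follows, $(\varphi,\varphi^*)$ stands for either $(f_0,f^*)$ or $(h,0)$. We consider $0<r\le\bar r$ and $x\in M$ such that
\begin{equation}\label{bad}
\varphi(x)>\varphi^*+Lr.
\end{equation}
Then $\varphi>\varphi^*+Lr/2$ on $B_{r/2}(x)$, so Lemma \ref{l:normal} applies throughout this ball. The next lemma, a variant of Nesterov's inequality, shows that normals near $x$ point away from $x^*$.

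\begin{lemma}\label{l:margin}
Assume \eqref{bad}, and let $\varphi$ have modulus $\mu\ge0$ on $\Omega$. Put $\lambda=\mu/(11L)$. Every normal $\nu$ at a point $y\in B_{r/4}(x)$ satisfies
\[
\ip{\nu}{x-x^*}\ge\frac r4+\lambda\|x-x^*\|^2.
\]
\end{lemma}

\begin{proof}
Let $a=\ip{\nu}{y-x^*}$. Since $\varphi(x^*+\frac34r\nu)\le\varphi^*+\frac34Lr<\varphi(y)$, we have $a\ge3r/4$. For small $t>0$, the point
\[
y+t(x^*-y)+\frac{\mu}{2L}t(1-t)\|y-x^*\|^2\nu
\]
lies in $\Omega$ and has value at most $\varphi(y)$. Letting $t\downarrow0$ gives $a\ge\frac{\mu}{2L}\|y-x^*\|^2$. Also $\|x-x^*\|>r$, so $\|y-x^*\|\ge\frac34\|x-x^*\|$. Therefore
\[
\ip{\nu}{x-x^*}\ge a-\frac r4\ge\frac a3+\frac a3\ge\frac r4+\frac{3\mu}{32L}\|x-x^*\|^2.\qedhere
\]
\end{proof}

\section{A Stochastic Finite-Difference Method}\label{s:two}

At a kink, the sign of a finite difference need not be related to any one normal. The following lemma shows that this rarely happens at a random point, uniformly over all quasiconvex functions. Lee, Sidford and Vempala \cite{LSV} use a random point for a similar purpose in the convex case. They bound the average Laplacian, which is not possible here.

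\begin{lemma}\label{l:anti}
Let $\varphi$ be quasiconvex on $B_{\sigma+\alpha}(x)$, and let $y$ be uniform in $B_\sigma(x)$. For $\|w\|\le\alpha$, let $E_w$ be the event $\min\{\varphi(y+w),\varphi(y-w)\}\ge\varphi(y)$. Then
\begin{equation}\label{anti}
\Prob(E_w)\le\frac{\sqrt n\,\alpha}{\sigma}+\Prob\bigl(\varphi(y+w)=\varphi(y)\bigr).
\end{equation}
If all level sets are null, the last term vanishes for almost every $w$. Outside $E_w$, every normal $\nu$ at $y$ satisfies
\begin{equation}\label{order}
\ip{\nu}{w}<0\ \Longrightarrow\ \varphi(y+w)<\varphi(y)<\varphi(y-w).
\end{equation}
\end{lemma}

\begin{proof}
By quasiconvexity, the events $\varphi(y+w)<\varphi(y)$ and $\varphi(y-w)<\varphi(y)$ are disjoint. Their union is the complement of $E_w$. The total variation distance between $y$ and $y+w$ is at most $\|w\|\omega_{n-1}/(\sigma\omega_n)\le\sqrt n\alpha/\sigma$. Replacing $y$ by $y+w$ in the second event, we obtain
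\[
1-\Prob(E_w)\ge\Prob\bigl(\varphi(y+w)<\varphi(y)\bigr)+\Prob\bigl(\varphi(y)<\varphi(y+w)\bigr)-\frac{\sqrt n\,\alpha}{\sigma},
\]
which is \eqref{anti}. The statement on the last term follows from Fubini's theorem.

If $\ip{\nu}{w}<0$, then $\varphi(y-w)>\varphi(y)$ by the definition of a normal. Outside $E_w$, the improving point must then be $y+w$.
\end{proof}

\subsection{Algorithmic Scheme}

The method switches between the objective and the constraints, as in \cite{KL}. It applies the sign estimator used for smooth problems in \cite{SKM}, but at a randomly displaced point. The difference step is much shorter than the displacement.

\begin{algorithm}[H]
\caption{Switching sign-difference method}\label{a:two}
\begin{algorithmic}[1]
\Require $x^0\in M$, tolerances $\varepsilon_0,\varepsilon_1>0$, step sizes $\rho_k$.
\For{$k=0,1,2,\dots$}
\State If $h(x^k)>\varepsilon_1$, set $(\varphi,r)=(h,\varepsilon_1/L)$. Otherwise set $(\varphi,r)=(f_0,\varepsilon_0/L)$.
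\State Draw $\xi^k,u^k$ independently and uniformly from $B_1(0)$.
\State Set $y^k=x^k+\frac r4\xi^k$ and $\alpha=r^2/(64\sqrt nR)$.
\State Set $s_k=\sign\bigl(\varphi(y^k+\alpha u^k)-\varphi(y^k-\alpha u^k)\bigr)$.
\State Set $x^{k+1}=\Pi_M(x^k-\rho_ks_ku^k)$.
\EndFor
\Ensure The iterate with the least value of $f_0$ among those with $h\le\varepsilon_1$.
\end{algorithmic}
\end{algorithm}

Each iteration makes three oracle calls. With $\kappa=1/(3\sqrt n)$ and $\lambda=\mu/(11L)$, we use two kinds of steps. A \emph{constant step} is $\rho=\kappa r/8$. The $j$th \emph{decreasing step}, $j=1,2,\dots$, is $\rho=1/(\kappa\lambda(n+j))$.

\subsection{Convergence Result}

Let $\tau$ be the first $k$ with $f_0(x^k)\le f^*+\varepsilon_0$ and $h(x^k)\le\varepsilon_1$. From that iteration on, the output satisfies both inequalities. Put $d_k=\|x^k-x^*\|$.

\begin{lemma}\label{l:drift}
If $k<\tau$ and the selected function $\varphi$ has modulus $\mu\ge0$, then
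\[
\E[d_{k+1}^2\mid x^0,\dots,x^k]\le d_k^2-2\kappa\rho_k\Bigl(\frac r8+\lambda d_k^2\Bigr)+\rho_k^2.
\]
\end{lemma}

\begin{proof}
Condition \eqref{bad} holds at $x^k$. Write $e=x^k-x^*$ and $u=u^k$, and let $\nu$ be a normal at $y^k$. Applying \eqref{order} to $\pm\alpha u$ gives, almost surely,
\[
s_k\ip{u}{e}\ge\sign(\ip{\nu}{u})\ip{u}{e}-2|\ip{u}{e}|\,\mathbf 1_{E_{\alpha u}}.
\]
Let $\kappa_n=\E|u_1|=2\omega_{n-1}/((n+1)\omega_n)\ge\kappa$. By symmetry, the mean of the first term over $u$ is $\kappa_n\ip{\nu}{e}$, which Lemma \ref{l:margin} bounds from below. In the second term we integrate first over $y^k$. Lemma \ref{l:anti} gives $\Prob(E_{\alpha u}\mid u)\le r/(16R)$. Hence
\[
\E\,s_k\ip{u}{e}\ge\kappa_n\Bigl(\frac r4+\lambda d_k^2-\frac{r\,d_k}{8R}\Bigr)\ge\kappa\Bigl(\frac r8+\lambda d_k^2\Bigr).
\]
The result follows because $\Pi_M$ is nonexpansive and $\|u\|\le1$.
\end{proof}

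\begin{theorem}\label{t:two}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[$(a)$] With $\varepsilon_0=\varepsilon_1=\varepsilon$ and constant steps, $\E\tau\le576\,nL^2R^2/\varepsilon^2$.
\item[$(b)$] Let $f_0,\dots,f_m$ be strongly quasiconvex on $\Omega$ with modulus $\mu$. With $\varepsilon_0=\varepsilon_1=\varepsilon$ and decreasing steps, $\E\tau\le814\,nL^2/(\mu\varepsilon)$.
\item[$(c)$] Let $m\ge1$, and let $f_1,\dots,f_m$ be strongly quasiconvex on $\Omega$ with modulus $\mu$. Given $0<\delta\le\bar r$, take $\varepsilon_0=L\delta$ and $\varepsilon_1=\mu\delta^2/8$. Use constant steps for $f_0$ and decreasing steps for $h$. Then $\E\tau\le CnL^2/(\mu\delta)^2$, and from iteration $\tau$ on the output $x$ satisfies
\[
|f_0(x)-f^*|\le L\delta\qquad\text{and}\qquad\dist(x,Q)\le\delta.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We sum the inequalities below over $k<\min\{\tau,T\}$, take expectations, and let $T\to\infty$ in the resulting bounds.

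$(a)$ By Lemma \ref{l:drift}, a constant step decreases $d_k^2$ in conditional expectation by at least $\rho_k^2=r^2/(576n)$. Since $d_0\le R$, the claim follows.

$(b)$ Strong quasiconvexity and the Lipschitz condition at the midpoint of a diameter give $\mu R^2/8\le LR/2$. Thus $\lambda R\le1/2$. Let $j$ be the number of decreasing steps made before iteration $k$, and put $V_k=(n+j)(n+j-1)d_k^2$. If iteration $k$ makes the next decreasing step, we multiply Lemma \ref{l:drift} by $(n+j+1)(n+j)$ and obtain
\[
\E[V_{k+1}\mid x^0,\dots,x^k]\le V_k-\frac{(j+1)r}{4\lambda}+\frac{9n}{\lambda^2}.
\]
The number $S$ of decreasing steps before $\min\{\tau,T\}$ therefore satisfies
\[
\frac{r}{8\lambda}(\E S)^2\le\frac{r}{8\lambda}\E S^2\le n^2R^2+\frac{9n}{\lambda^2}\E S.
\]
Using $\lambda r\le\lambda R\le1/2$, we get
\begin{equation}\label{S}
\E S\le\frac{72n}{\lambda r}+nR\sqrt{\frac{8\lambda}{r}}\le\frac{74n}{\lambda r}.
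\end{equation}

$(c)$ Constant steps do not increase $V_k$ in conditional expectation. Hence \eqref{S}, with $r=\varepsilon_1/L$, bounds the expected number of constraint steps by $CnL^2/(\mu\delta)^2$. These steps increase $d_k^2$ in expectation by a total of at most $\sum_{j\ge1}(\kappa\lambda(n+j))^{-2}\le9/\lambda^2$. As in $(a)$, the expected number of objective steps is at most $576n(R^2+9/\lambda^2)/\delta^2$, which has the same order.

If the output $x$ is not in $Q$, the midpoint of $x$ and $\Pi_Q(x)$ is not in $Q$ either. Thus $0<h(x)-\mu\dist(x,Q)^2/8$, and $\dist(x,Q)\le\delta$. Finally, $f_0(x)\ge f_0(\Pi_Q(x))-L\delta\ge f^*-L\delta$.
\end{proof}

\begin{remark}
By Markov's inequality, part $(c)$ gives both errors of order $\sqrt{n/k}$ after $k$ iterations, with probability $3/4$. This improves the rate $k^{-1/4}$ of \cite[Theorem 5]{KL} under weaker hypotheses. In all three parts, keeping the best output of independent runs makes the failure probability decrease geometrically.
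\end{remark}

\begin{remark}[Convex preferences]
Continuity is not essential in part $(a)$. Let $m=0$, and let $f_0$ be any quasiconvex function whose level sets above $f^*$ have empty interior. Call $y$ good if $f_0(y)\le f^*$ or $B_r(x^*)\not\subset\{f_0\le f_0(y)\}$. If $y^k$ is not good, its normals satisfy $\ip{\nu}{x^k-x^*}\ge3r/4$.

Let $q_k$ be the conditional probability that $y^k$ is good. The last term in \eqref{anti} is at most $q_k$ for almost every $w$, so Lemma \ref{l:drift} holds with $\lambda=0$ and an extra term $8\rho_kRq_k$. The expected sum of the $q_k$ up to the first good point is at most one. A good point therefore appears after $O(nR^2/r^2)$ comparisons in expectation. This gives the level-set gap guarantee of \cite{SX} without regularity, growth conditions or logarithms.
\end{remark}

\section{The Cutting-Plane Method}\label{s:cut}

For high accuracy we need a whole normal vector. We first strengthen Lemma \ref{l:anti}: near a random point, $\varphi$ orders \emph{all} pairs of points almost as a linear function does.

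\begin{lemma}\label{l:flat}
Assume \eqref{bad}. Let $\eta,p\in(0,1)$ and $\alpha=10^{-5}\eta^2pr^2/(nR)$, and let $y$ be uniform in $B_{r/8}(x)$. With probability at least $1-p$, there is a unit vector $\nu$ with $\ip{\nu}{x-x^*}\ge r/4$ such that, for all $z,z'\in B_\alpha(y)$,
\[
\ip{\nu}{z'-z}>\eta\|z'-z\|\ \Longrightarrow\ \varphi(z')>\varphi(z).
\]
\end{lemma}

\begin{proof}
Put $t=2\alpha/r$ and $y'=y+t(x^*-y)$. Then $\|y'-y\|\le4\alpha R/r\le r/8$, and $y'$ is uniform in a ball of radius at least $r/16$. Let $\nu$ be a normal at $y'$. Lemma \ref{l:margin} gives $\ip{\nu}{x-x^*}\ge r/4$.

For $z\in B_\alpha(y)$ we have $y'=(1-t)z+tz^*$, where $z^*=x^*+(1-t)(y-z)/t\in B_{r/2}(x^*)$. Since $\varphi(z^*)\le\varphi^*+Lr/2<\varphi(z)$, quasiconvexity gives $\varphi(y')\le\varphi(z)$.

Let $\beta=\eta pr/(256\sqrt n)$, and let $u$ be uniform in $B_1(0)$. We apply Lemma \ref{l:anti} at $y'$ and then Markov's inequality. With probability at least $1-p$, the point $y'$ satisfies $\Prob_u(E_{\beta u})\le\eta/16$. Fix such a point, and let $\nu'$ be a normal at some $z\in B_\alpha(y)$. If $\ip{\nu}{u}<0$ and $E_{\beta u}$ fails, then $\varphi(y'+\beta u)<\varphi(z)$, and hence
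\[
\ip{\nu'}{u}\le\frac{\|z-y'\|}{\beta}\le\frac{5\alpha R}{r\beta}\le\frac{\eta}{16\sqrt n}.
\]
Since $\Prob(0<u_1\le\zeta)\le\sqrt n\,\zeta$, it follows that
\[
\frac{\angle(\nu,\nu')}{2\pi}=\Prob_u\bigl(\ip{\nu}{u}<0<\ip{\nu'}{u}\bigr)\le\frac\eta8.
\]
Thus $\|\nu-\nu'\|\le\eta$. The hypothesis on $z'$ now gives $\ip{\nu'}{z'-z}>0$, so $\varphi(z')>\varphi(z)$.
\end{proof}

For smooth functions, Zhang and Li \cite{ZL} recover the gradient direction by finding a dominant coordinate and bisecting for each ratio. We save the resulting factor $\log n$ by comparing all coordinates with one shared grid of values.

\begin{lemma}\label{l:ruler}
Let $\ell$ be an unknown unit vector and $\eta_0=1/(400n^3)$. Suppose that $\psi:B_4(0)\to\R$ satisfies $\psi(w')>\psi(w)$ whenever $\ip{\ell}{w'-w}>\eta_0$. Then three rounds of $O(n)$ values of $\psi$ determine a unit vector $\hat\ell$ with $\|\hat\ell-\ell\|\le1/(20n)$.
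\end{lemma}

\begin{proof}
Let $e$ maximize $\psi$ among $\pm e_1,\dots,\pm e_n$. Then
\[
a:=\ip{\ell}{e}\ge\|\ell\|_\infty-\eta_0\ge\tfrac12\|\ell\|_\infty\ge\frac1{2\sqrt n}.
\]
The vector $\theta=\ell/a$ has $\|\theta\|_\infty\le2$ and $\|\theta\|\ge1$.

Put $N=20n$. Suppose that we know $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le\Delta$, where $a\Delta/N>\eta_0$. Evaluate $\psi$ at the points $w_j=e_j-\hat\theta_je$, $1\le j\le n$, and $z_i=(i\Delta/N)e$, $|i|\le N+1$. We have $\ip{\ell}{w_j}=a(\theta_j-\hat\theta_j)$, so $\psi(z_{-N-1})<\psi(w_j)<\psi(z_{N+1})$. Choose $i$ with $\psi(z_i)\le\psi(w_j)<\psi(z_{i+1})$. The hypothesis gives
\[
|\theta_j-\hat\theta_j-i\Delta/N|\le2\Delta/N.
\]
We perform this refinement twice, starting from $\hat\theta=0$ and $\Delta=2$. The condition $a\Delta/N>\eta_0$ holds both times, and all points lie in $B_4(0)$. The final Euclidean error is at most $8\sqrt n/N^2$, and normalization at most doubles it.
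\end{proof}

Let $A$ be a positive definite matrix. Take $\eta=\eta_0/(8\|A\|\|A^{-1}\|)$ in Lemma \ref{l:flat}, and set $\psi(w)=\varphi(y+\alpha Aw/(4\|A\|))$. On the event of that lemma, $\psi$ satisfies the hypothesis of Lemma \ref{l:ruler} with $\ell=A\nu/\|A\nu\|$. We call the resulting $\hat\ell$ the \emph{recovered normal at $x$ in the metric $A$}. Here $r=\varepsilon/L$, and we take $\varphi=h$ if $h(x)>\varepsilon$ and $\varphi=f_0$ otherwise. If the procedure breaks down, it returns any unit vector.

\begin{theorem}\label{t:cut}
Assume {\rm(A1)} and {\rm(A2)}, and put
\[
\mathcal N=n\log\Bigl(1+\frac{L^2R^2}{n\varepsilon^2}\Bigr).
\]
There is an algorithm that finds an $\varepsilon$-solution with probability at least $3/4$, using $O(\mathcal N)$ rounds of $O(n)$ oracle calls.
\end{theorem}

\begin{proof}
Let $r=\varepsilon/L$ and $T=\lceil C\mathcal N\rceil$. We generate $x^0,\dots,x^{T-1}\in M$ and select the output as in Algorithm \ref{a:two}. Take $p=1/(4T)$. With probability at least $3/4$, every recovery at a point that is not an $\varepsilon$-solution succeeds. Assume this, and suppose that no $x^k$ is an $\varepsilon$-solution.

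First let $nr^2>R^2$. Use $A=I$ and $x^{k+1}=\Pi_M(x^k-\frac r5\hat\ell)$. Since $\ip{\hat\ell}{x^k-x^*}\ge r/4-R/(20n)\ge r/5$, each step decreases $\|x^k-x^*\|^2$ by at least $r^2/25$. Hence $T\le25R^2/r^2\le50\mathcal N$, a contradiction for large $C$.

Now let $nr^2\le R^2$. We use the center-of-gravity method with slightly relaxed cuts. Let $S_0$ be a ball of radius $2R$ centered in $M$. Let $z^k$ and $A_k^2$ be the mean and covariance of the uniform distribution on $S_k$, and put $x^k=\Pi_M(z^k)$.

If $\|z^k-x^k\|\ge r/8$, let $\nu_k$ be the direction of $z^k-x^k$, and put $\hat\ell_k=A_k\nu_k/\|A_k\nu_k\|$. Otherwise let $\hat\ell_k$ be the recovered normal at $x^k$ in the metric $A_k$, and let $\nu_k$ be the vector from Lemma \ref{l:flat}. In both cases $\ip{\nu_k}{z^k-x^*}\ge r/8$. Set
\[
S_{k+1}=\{z\in S_k:\ \ip{\hat\ell_k}{A_k^{-1}(z-z^k)}\le1/10\}.
\]
We use three standard facts. A halfspace through the centroid contains at most a fraction $1-1/e$ of the volume \cite{Gru}. A log-concave density on $\R$ with variance one is at most one \cite{LV}. Finally, $\|A_k^{-1}(z-z^k)\|\le n+1$ on $S_k$ \cite{KLS}.

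The first two facts give $\vol S_{k+1}\le\frac34\vol S_k$. By the third, the cut keeps every $z\in S_k$ with $\ip{\nu_k}{z-z^k}\le0$. Thus $S_T$ contains
\[
D=\{z\in B_R(x^*):\ |\ip{\nu_k}{z-x^*}|\le r/8\ \text{ for all }k<T\}.
\]
Under the Gaussian law $N(x^*,(r/16)^2I)$, the ball has measure at least $1/2$ and each slab has measure at least $0.95$. By the Khatri--\v Sid\'ak inequality \cite{Kha,Sid}, a symmetric slab and a symmetric convex set are positively correlated under a centered Gaussian law. So $D$ has measure at least $0.95^T/2$. Bounding the density by its maximum, we obtain
\[
\frac{0.95^T}{2}\Bigl(\frac{2\pi r^2}{256}\Bigr)^{n/2}\le\vol D\le0.75^T\Bigl(\frac{8\pi eR^2}{n}\Bigr)^{n/2}.
\]
This gives $T=O(\mathcal N)$, again a contradiction for large $C$.
\end{proof}

\begin{remark}
Theorem \ref{t:cut} counts oracle calls, not the work of computing centroids. If only comparisons are available, the indices in Lemma \ref{l:ruler} can be found by bisection. The total is then $O(n\mathcal N\log(2n))$ comparisons and tests of $h\le\varepsilon$.
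\end{remark}

\section{Lower Complexity Bounds}\label{s:low}

In this section $M=B_1(0)$, $\Omega=B_3(0)$, $m=0$ and $L=1$; other values of $L$ and $R$ follow by scaling. An algorithm may be randomized and receives exact values. It \emph{succeeds} if it finds an $\varepsilon$-solution with probability at least $3/4$ for every function satisfying (A1) and (A2). We count the output as the last query. Our instances are random, so we may fix the random seed of the algorithm.

All three constructions use the fact that a quasiconvex function can give strict priorities to convex functions.

\begin{lemma}\label{l:lex}
Let $g_0,\dots,g_K$ be convex and $1$-Lipschitz on $\R^n$, and let $b>0$. Define
\[
\chi_l(t)=\begin{cases}t,&t\le b,\\ b+3^{-l}b(1-b/t),&t\ge b,\end{cases}
\qquad f=\max_{0\le l\le K}\chi_l\circ g_l.
\]
Then $f$ satisfies {\rm(A1)} and {\rm(A2)}, and $f\le\max_lg_l$. If $g_i(x)\ge2b$, then $f(x)>b$, and $f=\max_{l\le i}\chi_l\circ g_l$ near $x$.
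\end{lemma}

\begin{proof}
Each $\chi_l$ is strictly increasing and $1$-Lipschitz, with $\chi_l(t)\le t$. This gives (A1) and the upper bound. A level set of $f$ above $f^*$ is covered by level sets of the $g_l$ above their infima, and these are null. The last statement follows from $\sup\chi_l<\chi_i(2b)$ for $l>i$.
\end{proof}

We first show that Algorithm \ref{a:two} is optimal. The instance hides a sequence of orthogonal directions, as in \cite{Nem}. Its term of highest priority is a wall function, an idea taken from \cite{BJLLS}. Here the wall forces the algorithm to spend $cn$ values on each direction before it learns anything about the next one.

\begin{theorem}\label{t:low}
If $\varepsilon\le1/8$ and $n\ge C\varepsilon^{-4}\log(1/\varepsilon)$, every successful algorithm needs at least $cn/\varepsilon^2$ function values.
\end{theorem}

\begin{proof}
Let $K=\lfloor(4\varepsilon)^{-2}\rfloor$, $\delta=K^{-1/2}$ and $\theta=1/(10K)$. For a uniformly random orthonormal system $v_1,\dots,v_K$, put
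\[
W_i(x)=\max\{\ip{u}{x}:\ \|u\|\le1,\ \ip{u}{v_l}\le\theta\text{ for }1\le l\le i\}.
\]
Apply Lemma \ref{l:lex} with $g_0=W_K$, $g_l(x)=\delta-\ip{v_l}{x}$ and $b=3\delta/8$. At the unit vector $\delta\sum_lv_l$ we have $f\le K\theta\delta=\delta/10$. Hence a point with $f>b$ is not an $\varepsilon$-solution.

Divide the first $K\lfloor n/100\rfloor$ queries into $K$ stages of equal length. For a query $x$ in stage $i$, let $x'$ be its projection onto $\{v_1,\dots,v_i\}^\perp$. Call $x$ \emph{generic} if
\[
|\ip{v_i}{x}|\le\|x'\|/4\qquad\text{and}\qquad|\ip{v_l}{x}|\le\theta\|x'\|\quad\text{for all }l>i.
\]
Let $x$ be generic. A maximizer $u$ for $W_i(x)$ can be chosen so that its component orthogonal to $v_1,\dots,v_i$ is a multiple of $x'$. It then satisfies the constraints with $l>i$ as well. Thus $g_0(x)=W_i(x)\ge\|x'\|$. If $\|x'\|\ge\delta$, then $g_0(x)\ge2b$. Otherwise $g_i(x)\ge2b$. In both cases
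\begin{equation}\label{sur}
b<f(x)=F_i(x):=\max\{\chi_0(W_i(x)),\chi_1(g_1(x)),\dots,\chi_i(g_i(x))\}.
\end{equation}

Now run the algorithm with the answers $F_i$ in stage $i$. The number $F_i(x)$ is determined by $x$, by $v_1,\dots,v_{i-1}$ and by $\ip{v_i}{x}$. Given $v_1,\dots,v_{i-1}$, the vector $v_i$ is uniform on the sphere of a subspace of dimension at least $n/2$. Stage $i$ makes $\lfloor n/100\rfloor$ adaptive linear measurements of it.

After each measurement, the unmeasured component of $v_i$ remains rotationally invariant. The projection of $v_i$ onto the measured subspace is therefore stochastically no longer than its projection onto a fixed subspace of dimension $\lfloor n/100\rfloor$. The squared length of the latter has mean at most $1/50$, and it exceeds $1/17$ with probability at most $e^{-cn}$. Outside this event, the first condition of genericity holds throughout the stage.

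Given $v_1,\dots,v_i$, the queries of stage $i$ are fixed. By concentration on the sphere, the second condition fails for a given query and a given $l$ with probability at most $2e^{-n\theta^2/4}$. So all queries are generic, except with probability
\[
Ke^{-cn}+2nK^2e^{-n/(400K^2)}<1/2.
\]
When they are, \eqref{sur} shows that this run is the true run and contains no $\varepsilon$-solution.
\end{proof}

Without the wall, the same instance gives a bound on the number of rounds in a much wider range of dimensions.

\begin{theorem}\label{t:par}
Let $\varepsilon\le1/8$. Suppose that in each round an algorithm queries $P\ge2$ points of $\Omega$, and receives the values and Clarke subdifferentials there. To succeed, it needs at least $c\min\{\varepsilon^{-2},\,n/\log(nP)\}$ rounds.
\end{theorem}

\begin{proof}
Let $K=\lfloor\min\{(4\varepsilon)^{-2},cn/\log(nP)\}\rfloor$. We may assume that $1\le K\le n/2$. Use the previous instance with $g_0=0$, so that $f^*=0$. If $\ip{v_i}{x}\le\delta/4$, then $f(x)>b>\varepsilon$, and near $x$ the function $f$ equals $\max_{l\le i}\chi_l\circ g_l$.

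Answer round $i$ with this truncated function. The queries of round $i$ then depend only on $v_1,\dots,v_{i-1}$. Each violates $\ip{v_i}{x}\le\delta/4$ with probability at most $e^{-n/(576K)}$. For small $c$ we have $KPe^{-n/(576K)}<1/2$. With probability greater than $1/2$, the first $K$ rounds therefore agree with the true run and contain no $\varepsilon$-solution.
\end{proof}

\begin{remark}[Relation to convex optimization]
For convex functions, $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ rounds of polynomially many queries suffice \cite{BJLLS}. At $\varepsilon=n^{-1/2}$ this is $\widetilde O(n^{2/3})$, whereas quasiconvex functions require $cn/\log n$ rounds. For $\varepsilon\ge\sqrt{(\log n)/n}$, the number of rounds in Theorem \ref{t:cut} is optimal up to a constant among methods with polynomially many queries per round.
\end{remark}

To cover all dimensions, we nest hard convex problems at decreasing scales. The next lemma is a form of the convex lower bound of \cite{ZZQL}, whose idea of estimating posterior means we follow. We include a proof because we need this particular statement.

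Let $1\le K\le n/16$ and $\delta=1/(8\sqrt K)$. For independent $v_1,\dots,v_K\sim N(0,I_n)$, define
\[
G(x)=\max\Bigl\{\|x\|-1,\ \max_i\Bigl(\delta-\frac{\ip{v_i}{x}}{2\sqrt n}\Bigr)\Bigr\}.
\]
Let $\mathcal E$ be the event that the matrix with rows $v_i$ has all singular values in $[\frac12\sqrt n,\frac32\sqrt n]$. Then $\Prob(\mathcal E)\ge1-2e^{-n/32}$ \cite{DS}. On $\mathcal E$, the function $G$ is $1$-Lipschitz. Moreover, the least-norm solution $a$ of the equations $\ip{v_i}{a}=2\sqrt n\,\delta$ satisfies $\|a\|\le1/2$ and $G(a)=0$.

\begin{lemma}\label{l:block}
Let $n\ge C$ and $T=\lfloor cnK/\log(2K)\rfloor$. Conditionally on $\mathcal E$, an algorithm that evaluates $G$ at $T$ points finds one with $G\le\delta/2$ with probability at most $1/10$.
\end{lemma}

\begin{proof}
It suffices to prove the unconditional bound $1/20$. We let the oracle return $\min_i\ip{v_i}{x}$ together with the first index that attains it. Let $\hat x$ be the first query with $G\le\delta/2$, or $0$ if there is none. At the end we also reveal all $\ip{v_i}{\hat x}$. Let $\bar v_i$ be the conditional mean of $v_i$ given everything revealed.

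Fix a sequence $\iota\in\{1,\dots,K\}^T$. Run the algorithm with the answers $(\iota_k,\ip{v_{\iota_k}}{x^k})$, whether or not they are correct, followed by the $K$ final measurements. Given these answers, the $v_i$ are independent Gaussian vectors with some means $m_i$ and covariances at most $I$. The sum $Z=\sum_i\|m_i\|^2$ is stochastically dominated by $\chi^2_{T+K}$.

The event that $\iota$ is the true sequence has the form $\bigcap_i\{v_i\in C_i\}$, where the sets $C_i$ are determined by the answers. Let $p_i$ be the conditional probability of $v_i\in C_i$. Given the true answers, the $v_i$ are thus still independent. Also $\|\bar v_i-m_i\|^2\le2\log(1/p_i)$, because $e^{\ip{w}{\bar v_i-m_i}}\le e^{\|w\|^2/2}/p_i$ for every $w$ by Jensen's inequality.

Summing over all $\iota$, we obtain for the true run
\[
\E\prod_ip_i^{-1}\le K^T\qquad\text{and}\qquad\E e^{Z/4}\le K^T2^{(T+K)/2}.
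\]
Jensen's inequality now gives $\E\sum_i\|\bar v_i\|^2\le12(T+K)\log(2K)$. By conditional independence, $\E\ip{\bar v_i}{\bar v_j}=\E\ip{v_i}{v_j}=0$ for $i\ne j$. So the same bound holds for $\E\|\sum_i\bar v_i\|^2$.

If $G(\hat x)\le\delta/2$, then $\|\hat x\|\le2$ and $\sum_i\ip{\bar v_i}{\hat x}=\sum_i\ip{v_i}{\hat x}\ge\sqrt{nK}/8$. By Markov's inequality, this has probability at most $3072(T+K)\log(2K)/(nK)\le1/20$.
\end{proof}

\begin{theorem}\label{t:all}
For $n\ge C$ and $\varepsilon\le1/64$, every successful algorithm needs at least
\[
\frac{c\,n^2}{\log^2n}\log\Bigl(1+\frac1{n\varepsilon^2}\Bigr)
\]
function values.
\end{theorem}

\begin{proof}
Take $K=\lfloor\min\{n/16,(64\varepsilon)^{-2}\}\rfloor$, and let $\delta$ and $T$ be as above. Put $q=\delta/4$ and $J=\lfloor\log(2\varepsilon)/\log q\rfloor\ge1$. Let $(G_j,a_j)$, $0\le j<J$, be independent copies of $(G,a)$ conditioned on $\mathcal E$. Define
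\[
z_0=0,\qquad z_{j+1}=z_j+q^ja_j,\qquad g_j(x)=q^j\Bigl[G_j\Bigl(\frac{x-z_j}{q^j}\Bigr)-q\Bigr].
\]
Apply Lemma \ref{l:lex} with $b=q^J/2\ge\varepsilon$. Since $\|z_J-z_{j+1}\|\le q^{j+1}$, we have $g_j(z_J)\le0$ for all $j$. Also $z_J\in M$, so $f^*\le0$.

Say that $x$ \emph{passes} level $j$ if $G_j((x-z_j)/q^j)\le\delta/2$. If it does not, then $g_j(x)>q^{j+1}\ge2b$. In that case $x$ is not an $\varepsilon$-solution, and $f(x)$ is determined by $g_0(x),\dots,g_j(x)$.

Phase $0$ starts with the first query. Phase $j$ ends with its first query that passes level $j$, and that query also starts phase $j+1$. Given $G_0,\dots,G_{j-1}$, phase $j$ is an algorithm that uses only values of $G_j$. By Lemma \ref{l:block}, it ends within $T$ queries with probability at most $1/10$.

An $\varepsilon$-solution ends all remaining phases. To find one with fewer than $JT/2$ queries, more than $J/2$ phases must end within $T$ queries. By Markov's inequality, this has probability at most $1/5$. Finally,
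\[
JT\ge\frac{c\,nK\log(1/\varepsilon)}{\log^2n}\qquad\text{and}\qquad K\log\frac1\varepsilon\ge c\,n\log\Bigl(1+\frac1{n\varepsilon^2}\Bigr).\qedhere
\]
\end{proof}

\begin{remark}[Strongly quasiconvex problems]
Adding the constraint $\|x\|^2-1\le0$ to the instance of Theorem \ref{t:low} shows that the rate $\sqrt{n/k}$ in Theorem \ref{t:two}$(c)$ is optimal in high dimension. For part $(b)$, consider $G+\frac\delta4\|\cdot\|^2$, with $L=2$, $\mu=\delta/2$ and $\varepsilon=\delta/4$. Every $\varepsilon$-solution has $G\le\delta/2$, and $L^2/(\mu\varepsilon)=2048K$. By Lemma \ref{l:block}, the bound in $(b)$ is optimal up to one logarithm when $C\le L^2/(\mu\varepsilon)\le n$.
\end{remark}

\begin{remark}
Our bounds match up to a constant only for $n\ge C\varepsilon^{-4}\log(1/\varepsilon)$. In lower dimension, a factor of at most $\log^2n$ remains between Theorems \ref{t:cut} and \ref{t:all}, and we do not know the exact order there.
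\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BV} D. Bertsimas, S. Vempala, Solving convex programs by random walks, \emph{J. ACM} 51 (2004).

\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford, Complexity of highly parallel non-smooth convex optimization, \emph{NeurIPS} (2019).

\bibitem{DS} K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces I} (2001).

\bibitem{Dorn} Y. Dorn et al., Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems, arXiv:2610.00345.

\bibitem{DJWW} J. Duchi, M. Jordan, M. Wainwright, A. Wibisono, Optimal rates for zero-order convex optimization: the power of two function evaluations, \emph{IEEE Trans. Inform. Theory} 61 (2015).

\bibitem{Gas} A. Gasnikov et al., On quasi-convex smooth optimization problems by a comparison oracle, preprint (2024).

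\bibitem{Gru} B. Gr\"unbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, \emph{Pacific J. Math.} 10 (1960).

\bibitem{KLS} R. Kannan, L. Lov\'asz, M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, \emph{Discrete Comput. Geom.} 13 (1995).

\bibitem{Ker} P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization, preprint (2026).

\bibitem{KL} R. Khachatryan, F. Lara, Subgradient and stochastic finite-difference methods for constrained strongly quasiconvex optimization, arXiv:2611.15144.

\bibitem{Kha} C. G. Khatri, On certain inequalities for normal distributions and their applications to simultaneous confidence bounds, \emph{Ann. Math. Statist.} 38 (1967).

\bibitem{Kiw} K. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, \emph{Math. Program.} 90 (2001).

\bibitem{LSV} Y. T. Lee, A. Sidford, S. Vempala, Efficient convex optimization with membership oracles, \emph{COLT} (2018).

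\bibitem{LV} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007).

\bibitem{Nem} A. Nemirovski, On parallel complexity of nonsmooth convex optimization, \emph{J. Complexity} 10 (1994).

\bibitem{N84} Yu. Nesterov, Minimization methods for nonsmooth convex and quasiconvex functions, \emph{Ekonomika i Mat. Metody} 20 (1984).

\bibitem{NS} Yu. Nesterov, V. Spokoiny, Random gradient-free minimization of convex functions, \emph{Found. Comput. Math.} 17 (2017).

\bibitem{Pro} V. Yu. Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, \emph{Math. Notes} 59 (1996).

\bibitem{RM} P. Richt\'arik, A. Mahran, Near-optimal smooth convex optimization with a comparison oracle, arXiv:2611.29533.

\bibitem{SKM} A. Saha, T. Koren, Y. Mansour, Dueling convex optimization, \emph{ICML} (2021).

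\bibitem{SX} K. Scheinberg, Z. Xiong, Function-free optimization via comparison oracles, arXiv:2604.26867.

\bibitem{Sh} O. Shamir, An optimal algorithm for bandit and zero-order convex optimization with two-point feedback, \emph{J. Mach. Learn. Res.} 18 (2017).

\bibitem{Sid} Z. \v Sid\'ak, Rectangular confidence regions for the means of multivariate normal distributions, \emph{J. Amer. Statist. Assoc.} 62 (1967).

\bibitem{ZL} C. Zhang, T. Li, Comparisons are all you need for optimizing smooth functions, arXiv:2405.11454v1.

\bibitem{ZZQL} H. Zhang et al., Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization, preprint (2026).

\end{thebibliography}

\end{document}
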